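# Optimal Data Augmentation for Imbalanced Regression: How Many Balanced Observations Is an Imbalanced Sample Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression sample of size $n$ whose covariates follow a distribution $P$ instead of a target distribution $Q$, and we ask how large a balanced sample can be manufactured from it. The synthetic sample must be close in total variation to a true i.i.d. sample, so that every learning method behaves on it as on balanced data. For $\beta$-Hölder regression functions on $[0,1]^d$ and regular response families, we prove that the largest possible size is, up to constants,
$$1\big/\sup\big\{\|f\|_{L^2(Q)}^2:\ \|f\|_{C^\beta}\le1,\ \|f\|_{L^2(P)}^2\le 1/n\big\}.$$
This holds for every $n$ and every pair $(P,Q)$, with no logarithmic factor, when $\beta\le1$ or $\beta>d/2$. In the second case the algorithm does not need to know $P$. When $1<\beta<d/2$, the formula can fail by a power of $n$. In an illustration with Beta covariates, resampling is limited to $n^{5/9}$ observations, whereas optimal augmentation gives $n^{(5+2\beta)/(9+2\beta)}$.

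## 1 INTRODUCTION

In insurance, surveys and clinical studies, the covariates of a training sample often misrepresent the population of interest. A common remedy is to repair the data once and then hand them to any learning method. Stocksieker, Pommeret and Charpentier (2023) proposed two such repairs: a weighted resampling (WR), and a data augmentation (DA) followed by WR. They showed, under conditions, that the distribution function of the new covariates converges to the target one. They then compared learners trained on the repaired sample with learners trained on a true balanced sample. The outcome depended on both the generator and the learner. Their experiments leave open whether a repaired sample can replace a balanced one for all learners, at what size, and how much augmentation adds to resampling.

Recent theory on synthetic oversampling studies particular generators or risks, mainly in classification (Sakho et al., 2024; Ahmad et al., 2025; Xia and Klusowski, 2026). The covariate shift literature gives minimax rates for a fixed loss over classes of pairs $(P,Q)$ (Kpotufe and Martinet, 2021; Pathak et al., 2022; Zamolodtchikov, 2026). Hanneke and Kpotufe (2024) express such rates through a modulus of transfer. The supremum in our formula is a modulus of this kind, and is related to the modulus that governs the estimation of a single linear functional (Donoho, 1994).

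Replacing one sample by another for all purposes is a question about the deficiency of Le Cam (1964). It was studied for linear Gaussian models with unrestricted coefficients by Hansen and Torgersen (1974) and Swensen (1980). Asymptotic equivalence theory treats nonparametric models with regular designs (Grama and Nussbaum, 1998; Reiß, 2008). The two formulations closest to ours are sample amplification (Axelrod et al., 2020, 2024), where the input and output distributions coincide, and approximate rejection sampling (Block and Polyanskiy, 2023), where the output must be one of the observations. To our knowledge, the size of the balanced sample that augmentation can produce in nonparametric regression has not been determined, even for Beta covariates.

This paper makes three contributions: i) we determine this size, up to constants, for arbitrary $P$ and $Q$; ii) we give two algorithms that attain it; and iii) we find the range of smoothness where the formula is valid, apart from one endpoint. The formula says that the only obstruction is the simplest one, a pair of regression functions that the balanced sample can separate and the imbalanced sample cannot.

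Section 2 gives the main theorem and the algorithms. Section 3 compares augmentation with resampling, Section 4 draws the consequences for learning, and Section 5 lists open questions. The longer proofs are in the Supplement.

## 2 WR-T AND DA-S ALGORITHMS

### 2.1 Notation

Let $P$ and $Q$ be arbitrary Borel probabilities on $\mathcal X=[0,1]^d$. They may be discrete or mutually singular. The target $Q$ is known.

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and $\|f\|_\mu^2=\int f^2d\mu$. The Hellinger distance is given by $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Recall that $\mathrm{TV}\le H$ and that $H^2$ is subadditive over products.

Write $\beta=k+\gamma$ with $k\ge0$ an integer and $0<\gamma\le1$. Let $D$ be the number of multi-indices $\alpha$ with $|\alpha|\le k$. For a scalar or vector function on $\mathbb R^d$, set
$$\|G\|_\beta=\max\Big\{\max_{|\alpha|\le k}\sup_x|\partial^\alpha G(x)|,\ \max_{|\alpha|=k}\sup_{x\ne y}\frac{|\partial^\alpha G(x)-\partial^\alpha G(y)|}{|x-y|^\gamma}\Big\}.$$
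The scalar functions with finite norm form the space $C^\beta$.

Given $X=x$, the response $Y$ has density $p_{g(x)}$ with respect to a measure $\nu$. The family $(p_\theta)_{\theta\in\Theta}$ is known, and $\Theta\subset\mathbb R^q$ is a compact convex set containing the unit ball. The unknown function $g$ belongs to
$$\mathcal G=\{g:\mathbb R^d\to\mathbb R^q:\ \|g\|_\beta\le L,\ g(\mathcal X)\subset\Theta\},\qquad L\ge1.$$
We use the following regularity assumption, in which all functions are jointly measurable.

**(C)** There is a statistic $S$ with $E_\theta S=\theta$ and $\sup_\theta E_\theta|S|^4<\infty$. There are scores $\ell_\theta$ with $E_\theta\ell_\theta=0$, $E_\theta\ell_\theta\ell_\theta^\top\succeq cI$ and $\sup_\theta E_\theta|\ell_\theta|^r<\infty$ for all $r\ge1$, such that for $\theta,\theta+h\in\Theta$,
$$\big\|\sqrt{p_{\theta+h}}-(1+\tfrac12\langle h,\ell_\theta\rangle)\sqrt{p_\theta}\big\|_{L^2(\nu)}\le C|h|^2.$$

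After an affine change of parameter, (C) holds for every regular minimal exponential family on a convex body inside its mean parameter space. Examples are Bernoulli, multinomial, Poisson and Gamma responses, and Gaussian responses with unknown mean and variance functions. Condition (C) implies $H(p_\theta,p_{\theta'})\le C|\theta-\theta'|$.

Throughout, $c$ and $C$ are positive constants that depend only on $d,\beta,L$ and the family. They never depend on $P$, $Q$, the sample sizes or the accuracy $\varepsilon$.

Let $P_g$ and $Q_g$ be the laws of $(X,Y)$ when $X\sim P$ and $X\sim Q$. An algorithm is a Markov kernel $\mathsf K$ that maps $n$ pairs to $m$ pairs and does not depend on $g$. Its *error* is
$$\sup_{g\in\mathcal G}\mathrm{TV}\big(\mathsf KP_g^n,\ Q_g^m\big).$$
Let $\delta(n,m)$ be the infimum of the error over all algorithms, including those that know $P$. It is nondecreasing in $m$. We want to find
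$$n^*_\varepsilon=\max\{m\ge0:\ \delta(n,m)\le\varepsilon\}.$$

Define $N=N_\beta(n;P,Q)$ by
$$\frac1N=\sup\big\{\|f\|_Q^2:\ \|f\|_\beta\le1,\ n\|f\|_P^2\le1\big\}.$$
Then $1\le N\le n$, and by homogeneity
$$N\|f\|_Q^2\le\max\{n\|f\|_P^2,\ \|f\|_\beta^2\}\qquad\text{for all } f\in C^\beta.\tag{1}$$

### 2.2 Optimal size of the synthetic sample

**Theorem 1.** *Assume (C), and let $\beta\le1$ or $\beta>d/2$. There is $K=K(d,\beta)$ such that for all $P$, $Q$, $n$ and $\varepsilon\in(0,1)$,*
$$\lfloor c\,\varepsilon^{K}N\rfloor\ \le\ n^*_\varepsilon\ \le\ C(1-\varepsilon)^{-5}N.$$
*If $\beta>d/2$, the lower bound is attained by an algorithm that does not depend on $P$.*

The theorem follows from Propositions 1–3. We begin with the limit that applies to every algorithm.

**Proposition 1.** *Under (C), for every $\beta>0$, we have $\delta(n,m)\ge1-C(N/m)^{1/5}$.*

*Proof.* We may assume $m\ge N$. Choose $f$ with $\|f\|_\beta\le1$, $n\|f\|_P^2\le1$ and $\|f\|_Q^2\ge1/(2N)$. Put $g_t=(tf,0,\dots,0)\in\mathcal G$ for $0\le t\le1$. Under $Q_{g_t}^m$, the statistic
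$$\hat t=\frac{1}{m\|f\|_Q^2}\sum_{j=1}^m S_1(Y_j)f(X_j)$$
has mean $t$ and variance at most $CN/m$. On the other hand, $\mathrm{TV}(P_{g_t}^n,P_0^n)\le Ct\sqrt n\|f\|_P\le Ct$.

Let $R=\lceil(m/N)^{1/5}\rceil$ and $t_l=l/R^2$ for $l=1,\dots,R$. The events $E_l=\{|\hat t-t_l|<1/(2R^2)\}$ are disjoint. For any algorithm, one of them therefore has probability at most $1/R$ under $\mathsf KP_0^n$, and so at most $C/R$ under $\mathsf KP^n_{g_{t_l}}$. By Chebyshev's inequality, its probability under $Q^m_{g_{t_l}}$ is at least $1-CR^4N/m$. ∎

### 2.3 WR-T algorithm

When $\beta\le1$, no model for the response is needed. We only assume the following about its conditional laws $\kappa_x$.

**(C′)** $H(\kappa_x,\kappa_{x'})\le L'|x-x'|^\beta$ for all $x,x'\in\mathcal X$.

This holds with $L'=C$ under (C) and $g\in\mathcal G$. The algorithm combines rejection sampling with a displacement of the covariates. Moving labelled points toward the target is a known device (Courty et al., 2017; see also Portier et al., 2024). The point here is that the right amount of thinning makes it optimal.

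> **Algorithm 1: Weighted Resampling – Transport (WR-T)**
>
> **Input:** the sample; $P$; $Q$; $\beta$; $m$. Set $\Lambda=2n/N$.
>
> **Plan:** among probabilities $\pi$ on $\mathcal X^2$ with first marginal $\pi_1\le\Lambda P$ and second marginal $Q$, take one that minimizes $\int|x-x'|^{2\beta}d\pi$.
>
> **WR step:** keep each observation independently with probability $\Lambda^{-1}\frac{d\pi_1}{dP}(X_i)$.
>
> **T step:** for the first $m$ observations kept, replace $X_i$ by $X_i^*\sim\pi(\cdot\mid X_i)$ and leave $Y_i$ unchanged.
>
> **Output:** these $m$ pairs, or arbitrary pairs if fewer than $m$ were kept.

**Proposition 2.** *Let $\beta\le1$ and assume (C′). The output of WR-T is within total variation $8m/N+L'\sqrt{2dm/N}$ of a balanced i.i.d. sample of size $m$.*

*Proof.* We first bound the transport cost. For $\pi$ with second marginal $Q$, and for continuous $\varphi\ge0$ on $\mathcal X$, put
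$$F(\pi,\varphi)=\int\big(|x-x'|^{2\beta}+\varphi(x)\big)d\pi-\Lambda\int\varphi\,dP.$$
Let $f(x')=\min_{x\in\mathcal X}(\varphi(x)+|x-x'|^{2\beta})^{1/2}$. Then $f^2\le\varphi$ on $\mathcal X$, and $|f(x')-f(x'')|\le|x'-x''|^\beta$. After truncating $f$ at its maximum over $\mathcal X$, we have $\|f\|_\beta\le\|f\|_P+\sqrt d$. By (1), $N\|f\|_Q^2\le2n\|f\|_P^2+2d$. Hence
$$\min_\pi F(\pi,\varphi)=\|f\|_Q^2-\Lambda\int\varphi\,dP\le 2d/N.$$
The set of these $\pi$ is convex and weakly compact, and $F$ is affine and continuous in each variable. The minimax theorem (Sion, 1958) gives a $\pi$ with $\sup_\varphi F(\pi,\varphi)\le2d/N$. This forces $\pi_1\le\Lambda P$ and $\int|x-x'|^{2\beta}d\pi\le2d/N$.

We may assume $m\le N/4$. The number of observations kept is binomial with mean $N/2$, so it is less than $m$ with probability at most $8/N$. Otherwise the triples $(X,X^*,Y)$ are i.i.d. with law $\pi(dx,dx')\kappa_x(dy)$. By (C′), the squared Hellinger distance from this law to $\pi(dx,dx')\kappa_{x'}(dy)$ is at most $2dL'^2/N$. Taking products and discarding $X$ gives the result. ∎

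### 2.4 DA-S algorithm

We now let $\beta>d/2$ and create new responses. A preliminary fit generates two candidate responses at each new covariate, and the rest of the data selects one of them. The selection cancels the error of the fit to first order while keeping the outputs nearly independent.

Fix $s\in(d/2,\beta)$ and an integer $J>J_0:=2s/(2s-d)$. The algorithm uses three fixed objects.

- **Features.** Let $(\mathsf e_j)_{j\ge1}$ be the real trigonometric basis of period 3 on $\mathbb R^d$, ordered by increasing frequency. Put $\phi(x)=(j^{-s/d}\mathsf e_j(x))_{j\ge1}\in\ell_2$, so that $|\phi(x)|\le C$. A smooth cutoff and the embedding of periodic $C^\beta$ in the Sobolev space $H^s$ give, for every $f\in C^\beta$,
$$f=\langle u,\phi(\cdot)\rangle\ \text{ on }\mathcal X\quad\text{for some $u$ with }|u|\le C\|f\|_\beta.\tag{2}$$

- **A bounded score.** Let $\bar\ell_\theta=\ell_\theta/(1+|\ell_\theta|)$. By the Cauchy–Schwarz inequality and (C), $E_\theta\bar\ell_\theta\ell_\theta^\top\succeq cI$. Hence $\psi_\theta=(E_\theta\bar\ell_\theta\ell_\theta^\top)^{-1}(\bar\ell_\theta-E_\theta\bar\ell_\theta)$ satisfies $|\psi_\theta|\le C$, $E_\theta\psi_\theta=0$ and $E_\theta\psi_\theta\ell_\theta^\top=I$.

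- **A noise density.** Choose $\chi_0\in C_c^\infty(\mathbb R)$ with the same moments of orders $0,\dots,2J-1$ as $\operatorname{sech}$. Add a small positive multiple of $\operatorname{sech}-\chi_0$ to the standard Gaussian density. The resulting density $z_1$ has the Gaussian moments up to order $2J-1$, and satisfies $z_1\asymp\operatorname{sech}$ and $|z_1'|+|z_1''|\le Cz_1$. Let $z=z_1^{\otimes q}$.

Fix $C_1\ge1$ such that $|\langle\psi_\theta(y),\nabla z\rangle|\le C_1z$ for all $\theta$ and $y$.

> **Algorithm 2: Data Augmentation – Selection (DA-S)**
>
> **Input:** two disjoint subsamples $(X_i,Y_i)$ and $(X_i',Y_i')$ of size $n_0=\lfloor n/2\rfloor$; $Q$; $\beta$; $m$; $\varepsilon$. Set $\sigma=C_1\varepsilon^{-5}$.
>
> **Preliminary fit:** let $u(x)\in\mathbb R^{n_0}$ minimize $|u|^2+\sup_{\|f\|_\beta\le1}|f(x)-\sum_iu_if(X_i')|^2$. Let $\hat g(x)$ be the projection of $\sum_iu_i(x)S(Y_i')$ on $\Theta$.
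>
> **DA step:** for $j\le m$, draw $X_j^*\sim Q$ and put $\theta_j=\hat g(X_j^*)$. Draw $Y_j^+$ and $Y_j^-$ independently from $p_{\theta_j}$. Put $a_j=\sqrt{\pi/2}\,\big(\ell_{\theta_j}(Y_j^+)-\ell_{\theta_j}(Y_j^-)\big)$.
>
> **S step:**
>
> 1. For $i\le n_0$, draw $U_i$ from the density $z-\sigma^{-1}\langle\psi_{\hat g(X_i)}(Y_i),\nabla z\rangle$. Let $\tilde Y$ be the $n_0\times q$ matrix with rows $\hat g(X_i)+\sigma U_i$.
> 2. Write $Af=(f(X_i))_{i\le n_0}$ and $Bf=(|a_j|f(X_j^*))_{j\le m}$. Let $T$ be the $m\times n_0$ matrix of least Frobenius norm among those minimizing
> $$\|T\|+\sup_{\|f\|_\beta\le1}|Bf-TAf|.\tag{3}$$
> 3. Let $\mathbf F$ have rows $\phi(X_i)$, and let $M=\mathbf F(\mathbf F^\top\mathbf F+I)^{-1}\mathbf F^\top$. Put $V=TM\tilde Y+\Xi$, where $\Xi$ has independent $\mathcal N(0,I-\sigma^2TM^2T^\top)$ columns. If $\sigma\|T\|>1/2$, put $V=0$ instead.
> 4. Let $V_j$ be the $j$th row of $V$. Take $Y_j^*=Y_j^+$ or $Y_j^-$ according to the sign of $\langle a_j,V_j-|a_j|\theta_j\rangle$, using a fair coin for ties.
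>
> **Output:** $(X_j^*,Y_j^*)_{j\le m}$.

**Proposition 3.** *Assume (C) and let $\beta>d/2$. For all $P$, $Q$ and $\varepsilon\in(0,1)$, if $m\le\varepsilon^{17J}N$, then the error of DA-S is at most $C\varepsilon$.*

The proof is in Supplements A–C. The main difficulty is that (1) concerns one function at a time, whereas (3) needs one matrix for all functions. For a function space of type 2, this step would follow from the extension theorem of Maurey (1974), but Hölder spaces do not have type 2. Lemma 1 provides the substitute. It shows that the squared length of a vector-valued Hölder function is comparable, pointwise, to an average of squares of scalar Hölder functions, with constants independent of the number of components.

### 2.5 Intermediate smoothness

The restriction on $\beta$ in Theorem 1 is empty when $d\le2$. In higher dimension it is necessary, except possibly at $\beta=d/2$. The proof is in Supplement D.

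**Proposition 4.** *Let $1<\beta<d/2$. There are a binary response family satisfying (C) and pairs $(P_n,Q_n)$ with $N_\beta(n;P_n,Q_n)\ge cn$ such that $\delta(n,\lceil n^{1-c}\rceil)\to1$.*

## 3 ILLUSTRATION

### 3.1 Limit of resampling

Call an algorithm a *resampler* if each output pair is one of the observed pairs. This includes WR with any weights, with or without replacement. Define
$$1/N_0=\sup\Big\{\int\varphi\,dQ:\ \varphi\text{ Borel},\ 0\le\varphi\le1,\ n\int\varphi\,dP\le1\Big\}.$$

**Proposition 5.** *If $Q$ has no atoms, every resampler has error at least $1-12N_0/m$.*

*Proof.* Take an admissible $\varphi$ with $\int\varphi\,dQ\ge1/(2N_0)$. Let $E$ be the event that the $m$ covariates are distinct and $\sum_j\varphi(X_j^*)\ge m/(4N_0)$. For a balanced sample, $E$ has probability at least $1-8N_0/m$ by Chebyshev's inequality. For a resampler, $E$ implies $\sum_{i\le n}\varphi(X_i)\ge m/(4N_0)$, which has probability at most $4N_0/m$ by Markov's inequality. ∎

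We always have $N_0\le N\le n$. If $dQ/dP$ is bounded, rejection sampling already gives a size of order $n$, so augmentation gains at most a constant factor. Otherwise the gain can be a power of $n$.

### 3.2 Gain from augmentation

**Proposition 6.** *Let $P=\mathcal B(a,a)$ and $Q=\mathcal B(b,b)$ be Beta distributions with $a>b>0$. With constants that also depend on $a$ and $b$,*
$$N_0\asymp n^{b/a},\qquad N\asymp n^{(b+2\beta)/(a+2\beta)}.$$

*Proof.* Take $n$ large and $t=n^{-1/(a+2\beta)}$. A bump of width $t$ and height $ct^\beta$ at 0 gives $1/N\ge ct^{b+2\beta}$.

Conversely, let $\|f\|_\beta\le1$ and $n\|f\|_P^2\le1$. On $[t,1-t]$ we have $dQ/dP\le Ct^{b-a}$, so this interval contributes at most $Ct^{b-a}/n=Ct^{b+2\beta}$ to $\|f\|_Q^2$. On $[0,t]$, $f$ is within $Ct^\beta$ of a polynomial of degree $k$. Equivalence of norms on such polynomials gives
$$\sup_{[0,t]}f^2\le C\big(t^{-a}\|f\|_P^2+t^{2\beta}\big)\le Ct^{2\beta}.$$
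So $[0,t]$, and likewise $[1-t,1]$, contributes at most $Ct^{b+2\beta}$.

For $N_0$, take $t=n^{-1/a}$. The function $c\mathbf 1_{[0,t]}$ and the same splitting give $1/N_0\asymp t^b$. ∎

For the two distributions named in the illustration of Stocksieker et al. (2023), $a=9$ and $b=5$, we obtain:

| Method | Size of the balanced sample |
|---|---|
| Any resampler | at most of order $n^{5/9}$ |
| Best algorithm, $\beta=1$ | of order $n^{7/11}$ |
| Best algorithm, $\beta=2$ | of order $n^{9/13}$ |

In particular, for large $n$, no generator can produce a balanced sample of the original size.

## 4 APPLICATION

Let $\mathcal D^*$ be the output of an algorithm with error at most $\varepsilon$, and let $\mathcal D^b\sim Q_g^m$. For every learner $\mathcal A$, every loss $\mathcal L$ with values in $[0,1]$ and every $g\in\mathcal G$,
$$\big|E\mathcal L(\mathcal A(\mathcal D^*),g)-E\mathcal L(\mathcal A(\mathcal D^b),g)\big|\le\varepsilon.$$
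This covers additive models, random forests and regression splines, with tuning by cross-validation. It also covers the level of any test and the coverage of any confidence interval. Conversely, such a bound for all $\mathcal A$ and $\mathcal L$ is a bound in total variation. Theorem 1 therefore gives the largest size at which a guarantee of this kind is possible.

The Poisson and zero-inflated Poisson models used for claim counts satisfy (C), with $S=Y$ and $S=(Y,\mathbf 1_{Y=0})$ before rescaling.

Often only one covariate, such as mileage, is imbalanced. Suppose that $P=P_1\otimes R$ and $Q=Q_1\otimes R$, and let $N_1=N_\beta(n;P_1,Q_1)$. Then
$$N_1/2\le N\le N_1.$$
For the upper bound, use functions of the first coordinate. For the lower bound, apply (1) to each $f(\cdot,x_2,\dots,x_d)$ and integrate with respect to $R$. Independent auxiliary covariates thus leave the exponents of Section 3 unchanged, throughout the range of Theorem 1.

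## 5 DISCUSSION AND PERSPECTIVES

In the range of Theorem 1, an imbalanced sample of size $n$ is worth $N_\beta(n;P,Q)$ balanced observations, up to constants, for all learners at once. A particular task, such as prediction under squared loss, may extract more from the same data.

Several questions remain. The endpoint $\beta=d/2>1$ is open, as is the correct formula for $1<\beta<d/2$. We have not optimized the dependence on $\varepsilon$. The WR-T algorithm needs $P$, while DA-S needs the response family. Finally, problem (3) is convex, but we have not studied its computational cost or the numerical behavior of the algorithms.

## References

Ahmad, T., Kalan, M. M., Portier, F. and Stupfler, G. (2025). Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. arXiv:2510.20472.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.

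Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* 52.

Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.

Courty, N., Flamary, R., Tuia, D. and Rakotomamonjy, A. (2017). Optimal transport for domain adaptation. *IEEE Trans. Pattern Anal. Mach. Intell.* 39.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111.

Hanneke, S. and Kpotufe, S. (2024). Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

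Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.

Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.* 49.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.

Lust-Piquard, F. (1986). Inégalités de Khintchine dans $C_p$. *C. R. Acad. Sci. Paris* 303.

Maurey, B. (1974). Un théorème de prolongement. *C. R. Acad. Sci. Paris* 279.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.

Pathak, R., Ma, C. and Wainwright, M. J. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*.

Portier, F., Truquet, L. and Yamane, I. (2024). Nearest neighbor sampling for covariate shift adaptation. *J. Mach. Learn. Res.* 25.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36.

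Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.

Sakho, A., Malherbe, E. and Scornet, E. (2024). Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. arXiv:2402.03819.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Stocksieker, S., Pommeret, D. and Charpentier, A. (2023). Data augmentation for imbalanced regression. *AISTATS*. arXiv:2302.09288.

Swensen, A. R. (1980). Deficiencies between linear normal experiments. *Ann. Statist.* 8.

Xia, E. and Klusowski, J. M. (2026). Classification imbalance as transfer learning. arXiv:2601.10630.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

---

# Supplementary Materials

## A FROM A SCALAR INEQUALITY TO A LINEAR MAP

This section holds for every $\beta>0$. The first lemma is in the spirit of the sum-of-squares decomposition of Fefferman and Phong (1978).

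**Lemma 1.** *Let $G:\mathbb R^d\to\mathbb R^r$ satisfy $\|G\|_\beta\le1$, and let $Z\subset\mathbb R^d$ be finite. There is a random scalar function $f$, with finitely many possible values, such that $\|f\|_\beta\le C$ always and*
$$c|G(x)|^2\le Ef(x)^2\le C|G(x)|^2\qquad(x\in Z).$$
*The constants depend only on $d$ and $\beta$.*

*Proof.* For $x\in\mathbb R^d$ and $t>0$, define two linear maps from $\mathbb R^r$ to $\mathbb R^D$:
$$\Gamma_{x,t}u=\big(t^{|\alpha|-\beta}\langle u,\partial^\alpha G(x)\rangle\big)_{|\alpha|\le k},\qquad W_{x,t}=\Gamma_{x,t}(I+\Gamma_{x,t}^\top\Gamma_{x,t})^{-1}.$$
A singular value $\varsigma$ of $\Gamma$ corresponds to the singular value $\varsigma/(1+\varsigma^2)$ of $W$. In particular $\|W\|\le1/2$ and $\|\Gamma W^\top\|\le1$.

*Step 1: few scales matter at each point.* Fix $x$ and let $\Delta_t=\Gamma_{x,t}^\top\Gamma_{x,t}$. For $t'\le t$ we have $\Delta_{t'}\succeq(t/t')^{2\gamma}\Delta_t$. Each nonzero singular value of $\Gamma_{x,t}$ therefore satisfies $\varsigma_i(t')\ge(t/t')^\gamma\varsigma_i(t)$, and equals 1 at a single scale $t_i(x)$. Hence
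$$\|W_{x,t}\|\le\sum_i\exp\big(-\gamma|\log(t/t_i(x))|\big),\tag{4}$$
where the sum has at most $D$ terms. In particular $\int_0^\infty\|W_{x,t}\|\,dt/t\le2D/\gamma$.

*Step 2: one scale captures $G(x)$.* Let $R_t=(I+\Delta_t)^{-1}$. Since $-t\,\partial_t\Delta_t\preceq2\beta\Delta_t$, we have
$$t\,\partial_tR_t\preceq2\beta R_t\Delta_tR_t=2\beta W_{x,t}^\top W_{x,t}.$$
The quantity $\langle G(x),R_tG(x)\rangle$ tends to $|G(x)|^2$ as $t\to\infty$. It tends to 0 as $t\to0$, because $\Delta_t\succeq t^{-2\beta}G(x)G(x)^\top$. Therefore
$$|G(x)|^2\le2\beta\int_0^\infty|W_{x,t}G(x)|^2\frac{dt}t\le\frac{4\beta D}\gamma\,|G(x)|\sup_t|W_{x,t}G(x)|.$$
With $c_0=\gamma/(13\beta D)$, there is thus a scale $t(x)$ such that
$$|W_{x,t(x)}G(x)|\ge3c_0|G(x)|.\tag{5}$$

*Step 3: stability.* We claim that for a small constant $\vartheta\in(0,1)$,
$$|x-y|\le\vartheta t\ \text{ and }\ |\log(t'/t)|\le\vartheta\quad\Longrightarrow\quad\|W_{x,t'}-W_{y,t}\|\le c_0.\tag{6}$$
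Taylor's formula at $y$ gives $\Gamma_{x,t'}=(I+E_1)\Gamma_{y,t}+E_2$, with $\|E_1\|\le C\vartheta$ and $\|E_2\|\le C\vartheta^\gamma$. So the graph of $\Gamma_{x,t'}$ is the image of the graph of $\Gamma_{y,t}$ under the map $\Psi(u,v)=(u,\,v+E_1v+E_2u)$. The orthogonal projections $\Pi$ and $\Pi'$ on the two graphs then satisfy
$$\|\Pi-\Pi'\|\le\|(I-\Pi')\Pi\|+\|(I-\Pi)\Pi'\|\le\|\Psi-I\|+\|\Psi^{-1}-I\|\le C\vartheta^\gamma.$$
The projection of $(u,0)$ on the graph of $\Gamma$ has second component $Wu$. This proves (6).

*Step 4: construction.* For each $t\in e^{\vartheta\mathbb Z}$, take a maximal $\vartheta t/2$-separated set $\mathcal S_t\subset\mathbb R^d$. For each $x\in Z$ with $G(x)\ne0$, choose such a $t$ with $|\log(t(x)/t)|\le\vartheta$, and choose $y\in\mathcal S_t$ with $|x-y|\le\vartheta t/2$. By (5) and (6),
$$|W_{y,t}G(x)|\ge2c_0|G(x)|.\tag{7}$$
Let $\mathcal I$ be the finite set of chosen pairs $(y,t)$.

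Each point $x'\in\mathbb R^d$ lies in at most $C$ of the balls $B(y,\vartheta t)$ with $(y,t)\in\mathcal I$. Indeed, for such a ball, (6) and (7) give $\|W_{x',t}\|\ge c_0$. By (4), this happens for at most $C$ values $t\in e^{\vartheta\mathbb Z}$. For each of them, separation leaves at most $5^d$ centers.

Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $B(0,1/2)$ and supported inside $B(0,1)$. With independent uniform vectors $\xi_{y,t}\in\{\pm1\}^D$, put
$$f(x)=\sum_{(y,t)\in\mathcal I}\chi\Big(\frac{x-y}{\vartheta t}\Big)\,\langle\xi_{y,t},W_{y,t}G(x)\rangle.$$
Then
$$Ef(x)^2=\sum_{(y,t)\in\mathcal I}\chi\Big(\frac{x-y}{\vartheta t}\Big)^2|W_{y,t}G(x)|^2.$$
The lower bound follows from (7), and the upper bound from the bounded overlap.

By the bounded overlap again, it remains to bound the Hölder norm of a single term. Write $u=W_{y,t}^\top\xi_{y,t}$, so that $|u|\le\sqrt D$ and $|\Gamma_{y,t}u|\le\sqrt D$. If $t>1$, the term is a product of two functions with bounded Hölder norms.

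If $t\le1$, let $F(v)=t^{-\beta}\langle u,G(y+tv)\rangle$. Its derivatives at 0 up to order $k$ are the entries of $\Gamma_{y,t}u$, and its derivatives of order $k$ have $\gamma$-Hölder constant at most $|u|$. Thus $F_1=\chi(\cdot/\vartheta)F$ satisfies $\|F_1\|_\beta\le C$. The term equals $t^\beta F_1((x-y)/t)$, whose norm is no larger. ∎

**Lemma 2.** *Let $Af=(f(x_i))_{i\le n_0}$ and $Bf=(b_jf(x_j^*))_{j\le m}$, for arbitrary points and real weights. Suppose that*
$$|Bf|^2\le\rho^2\big(|Af|^2+\|f\|_\beta^2\big)\qquad\text{for all }f\in C^\beta.$$
*Then there is a matrix $T$ with $\|T\|\le C\rho$ and $|Bf-TAf|\le C\rho\|f\|_\beta$ for all $f\in C^\beta$.*

*Proof.* Let $G=(f_1,\dots,f_r)$. Apply the hypothesis to the random function that Lemma 1 associates with $G/\|G\|_\beta$ and the points $x_i,x_j^*$. Taking expectations gives
$$\sum_l|Bf_l|^2\le C\rho^2\Big(\sum_l|Af_l|^2+\|G\|_\beta^2\Big).\tag{8}$$

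We now use the standard separation argument behind Maurey's theorem. Let $\mathcal R$ be the set of positive semidefinite symmetric bilinear forms $R$ on $C^\beta$ with $R(f,f)\le\|f\|_\beta^2$. It is convex, and compact for pointwise convergence.

By definition of the norm, $\|G\|_\beta^2$ is a supremum of sums $\sum_l\varphi(f_l)^2$, where $\varphi$ is a derivative or a difference quotient. Each such $\varphi\otimes\varphi$ lies in $\mathcal R$. Hence $\|G\|_\beta^2\le\max_{R\in\mathcal R}\sum_lR(f_l,f_l)$.

Apply (8) to $(\sqrt{t_l}f_l)_l$, with $(t_l)$ ranging over the simplex. By the minimax theorem, one $R\in\mathcal R$ satisfies
$$|Bf|^2\le C\rho^2\big(|Af|^2+R(f,f)\big)$$
for $f=f_1,\dots,f_r$. By compactness, one $R$ satisfies it for all $f\in C^\beta$.

Let $\mathcal H$ be the Hilbert space defined by $R$, and let $[f]$ be the class of $f$ in it. The map $(Af,[f])\mapsto Bf$ has norm at most $C\rho$ on a subspace of $\mathbb R^{n_0}\oplus\mathcal H$. Extend it to the whole space with the same norm, and let $T$ be its restriction to $\mathbb R^{n_0}$. Then $Bf-TAf$ is the image of $(0,[f])$, and so has norm at most $C\rho\|f\|_\beta$. ∎

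## B BOUNDS VALID FOR EVERY DESIGN

In Supplements B and C we assume $\beta>d/2$. For a finite measure $\mu$ on $\mathcal X$, put $\Sigma_\mu=\int\phi\phi^\top d\mu$ and
$$\tau_\mu(x)=\langle\phi(x),(\Sigma_\mu+I)^{-1}\phi(x)\rangle,\qquad\omega_\mu(x)=\sup\{f(x):\ \|f\|_\beta\le1,\ \|f\|_\mu\le1\}.$$

**Lemma 3.** *For every finite measure $\mu$, whatever its total mass, $\int\tau_\mu^Jd\mu\le C$ and $\int\omega_\mu^4d\mu\le C$.*

*Proof.* Let $\mu'$ be the restriction of $\mu$ to $\{\tau_\mu>t\}$, and let $v$ be its mass. Since $\tau_{\mu'}\ge\tau_\mu$,
$$tv\le\int\tau_{\mu'}d\mu'=\operatorname{tr}\big[\Sigma_{\mu'}(\Sigma_{\mu'}+I)^{-1}\big]\le\sum_j\min(1,Cvj^{-2s/d})\le Cv^{d/(2s)}.$$
Thus $\mu\{\tau_\mu>t\}\le Ct^{-J_0}$. Since $\tau_\mu\le C$ and $J>J_0$, integrating in $t$ proves the first bound.

For the second, fix $t\in(0,1]$. Divide $\mathcal X$ into at most $Ct^{-d/\beta}$ cubes, so small that on each cube every $f$ with $\|f\|_\beta\le1$ is within $t/(4\sqrt D)$ of a polynomial of degree at most $k$. Let $\mu'$ be the restriction of $\mu$ to the part of one cube where $\omega_\mu>t$, and suppose its mass $v$ is positive.

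Take an orthonormal basis of these polynomials in $L^2(\mu')$. The sum of the squares of the basis functions has integral at most $D$. So there is a point $x$ in the support of $\mu'$ with $\omega_\mu(x)>t$ at which this sum is at most $D/v$. At that point, $|p(x)|\le\sqrt{D/v}\,\|p\|_{\mu'}$ for every polynomial $p$ of degree at most $k$.

Choose an admissible $f$ with $f(x)>t$, and apply this to its polynomial approximation:
$$\frac{3t}4\le\sqrt{\frac Dv}\Big(1+\frac{t\sqrt v}{4\sqrt D}\Big).$$
Hence $v\le4D/t^2$. Summing over the cubes gives $\mu\{\omega_\mu>t\}\le Ct^{-2-d/\beta}$. Since $\omega_\mu\le1$ and $2+d/\beta<4$, the second bound follows. ∎

**Lemma 4.** *Let $(X_i,w_i)_{i\le r}$ be i.i.d., with $X_i\sim R$ on $\mathcal X$, $w_i\ge0$ and $E[w_i^J\mid X_i]\le C$.*

*(a) If $w_i=1$ and $\lambda\ge1$, then with probability at least $1-C\lambda^{-1/4}$,*
$$r\|f\|_R^2\le2\sum_if(X_i)^2+C\lambda\|f\|_\beta^2\qquad\text{for all }f\in C^\beta.$$

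*(b) If $0<\lambda\le1$, then with probability at least $1-C\varepsilon$,*
$$\sum_iw_if(X_i)^2\le C\varepsilon^{-1}\lambda^{1/J}\Big(\frac r\lambda\|f\|_R^2+\|f\|_\beta^2\Big)\qquad\text{for all }f\in C^\beta.$$

*Proof.* We follow the symmetrization argument of Rudelson (1999). Lemma 3 lets us use a fixed moment, which avoids the usual logarithm. Put $\mu=rR$ and
$$v_i=\sqrt{w_i}\,(\Sigma_\mu+\lambda I)^{-1/2}\phi(X_i),\qquad\mathbf U=\sum_iv_iv_i^\top,\qquad e=E\|\mathbf U-E\mathbf U\|<\infty.$$
Then $\|E\mathbf U\|\le C$. Also $|v_i|^2=w_i\lambda^{-1}\tau_{\mu/\lambda}(X_i)$, so Lemma 3 gives
$$E\sum_i|v_i|^{2J}\le C\lambda^{1-J}.$$

The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that, for symmetric matrices $H_i$ and independent uniform signs $\xi_i$,
$$E\operatorname{tr}\Big(\sum_i\xi_iH_i\Big)^{2J}\le C_J\operatorname{tr}\Big(\sum_iH_i^2\Big)^J,$$
with $C_J$ independent of the dimension. Take $H_i=v_iv_i^\top$. Let $\mathbf V$ have columns $v_i$, and let $\Delta=\operatorname{diag}(|v_i|^2)$. Then $\sum_iH_i^2=\mathbf V\Delta\mathbf V^\top$ has the same nonzero eigenvalues as $\Delta^{1/2}\mathbf V^\top\mathbf V\Delta^{1/2}\preceq\|\mathbf U\|\Delta$. The trace on the right is therefore at most $\|\mathbf U\|^J\sum_i|v_i|^{2J}$.

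Symmetrization and the Cauchy–Schwarz inequality now give
$$e\le C\,E\Big[\|\mathbf U\|^{1/2}\Big(\sum_i|v_i|^{2J}\Big)^{1/(2J)}\Big]\le C(e+1)^{1/2}\lambda^{(1/J-1)/2}.$$
Hence $e\le C\big(\lambda^{1/J-1}+\lambda^{(1/J-1)/2}\big)$.

For (a), we have $e\le C\lambda^{-1/4}$ because $J\ge2$. By Markov's inequality, $\|\mathbf U-E\mathbf U\|\le1/2$ with the stated probability. On this event $\Sigma_\mu\preceq2\sum_i\phi(X_i)\phi(X_i)^\top+\lambda I$.

For (b), Markov's inequality gives $\|\mathbf U\|\le\varepsilon^{-1}\lambda^{1/J-1}$ with the stated probability. In both cases we conclude with (2). ∎

## C PROOF OF PROPOSITION 3

Localizing around a fit from a separate subsample is a standard device in asymptotic equivalence (Nussbaum, 1996; Grama and Nussbaum, 1998). Fix $g\in\mathcal G$, and put $h=g-\hat g$, $\eta=m/N$ and $\lambda=\varepsilon^{-4}$. We may assume $m\ge1$. Then $n\ge2$, so $n_0\ge n/3$.

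**Step 1: the matrix $T$.** By Lemma 4(a), with probability at least $1-C\varepsilon$,
$$n\|f\|_P^2\le C\lambda\big(|Af|^2+\|f\|_\beta^2\big)\qquad\text{for all }f\in C^\beta.\tag{9}$$
Let $\mathcal E'$ be the same event for the covariates $X_i'$.

Given $\hat g$, the pairs $(X_j^*,|a_j|^2)$ satisfy the assumptions of Lemma 4, by (C). Apply part (b) with parameter $\eta$, and then (1). With probability at least $1-C\varepsilon$,
$$|Bf|^2\le C\varepsilon^{-1}\eta^{1/J}\big(n\|f\|_P^2+\|f\|_\beta^2\big)\qquad\text{for all }f\in C^\beta.\tag{10}$$

Let $\rho$ be the minimum of (3). When (9) and (10) hold, Lemma 2 gives $\rho\le C\varepsilon^{-5/2}\eta^{1/(2J)}$. Since $\eta\le\varepsilon^{17J}$, we obtain
$$\sigma\rho\le C\varepsilon\quad\text{with probability at least }1-C\varepsilon.\tag{11}$$

**Step 2: the preliminary fit.** Let $\mu'=\sum_i\delta_{X_i'}$. Equip $\mathbb R^{n_0}\times C^\beta$ with the maximum of the two norms. The linear form $((f(X_i'))_i,f)\mapsto f(x)$, defined on a subspace, has norm $\omega_{\mu'}(x)$. By the Hahn–Banach theorem, there is $u\in\mathbb R^{n_0}$ with
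$$|u|+\sup_{\|f\|_\beta\le1}\Big|f(x)-\sum_iu_if(X_i')\Big|\le\omega_{\mu'}(x).$$
So each of these two terms is at most $\omega_{\mu'}(x)$ for the minimizer $u(x)$. Since $S$ has bounded fourth moments and the projection on $\Theta$ is a contraction,
$$E\big[|h(x)|^4\mid X_1',\dots,X_{n_0}'\big]\le C\omega_{\mu'}(x)^4.$$
On $\mathcal E'$ we have $\omega_{\mu'}\le C\sqrt\lambda\,\omega_{nP}$. By (1), $\omega_{nP}\le\omega_{NQ}$. Lemma 3, applied to $nP$ and to $NQ$, gives
$$E\Big[\mathbf 1_{\mathcal E'}\sum_i|h(X_i)|^4\Big]\le C\lambda^2,\qquad E\Big[\mathbf 1_{\mathcal E'}\,m\int|h|^4dQ\Big]\le C\lambda^2\eta.\tag{12}$$

In Steps 3 and 4 we condition on the $\sigma$-field $\mathcal F$ generated by the primed subsample, the covariates $X_i$ and the DA step. The responses $Y_i$ are then independent with densities $p_{g(X_i)}$.

**Step 3: reduction to additive noise.** Write $\theta=\hat g(X_i)$ and $h_i=h(X_i)$. Squaring the expansion in (C) gives
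$$\|p_{\theta+h_i}-(1+\langle h_i,\ell_\theta\rangle)p_\theta\|_{L^1(\nu)}\le C|h_i|^2.$$
Hence $E[\psi_\theta(Y_i)\mid\mathcal F]=h_i+O(|h_i|^2)$. By Taylor's formula and the properties of $z$, the density of $U_i$ is
$$z(u)-\sigma^{-1}\big\langle h_i+O(|h_i|^2),\nabla z(u)\big\rangle=z(u-h_i/\sigma)\big(1+O(|h_i|^2/\sigma)\big),$$
uniformly in $u$. We may therefore replace the rows of $\tilde Y$ by $g(X_i)+\sigma\zeta_i$, where the $\zeta_i$ are i.i.d. with density $z$. The cost in total variation is at most
$$C\sigma^{-1}\Big(\sum_i|h_i|^4\Big)^{1/2}.\tag{13}$$

**Step 4: the matrix $V$ is almost Gaussian.** Suppose $\sigma\rho\le1/2$. We treat the $q$ independent columns separately. Column $l$ is now
$$TMAg_l+\sum_i\zeta_{il}\,b_i+\Xi_l,$$
where $b_i$ is the $i$th column of $\sigma TM$. Since $0\preceq M\preceq I$, the covariance of $\Xi_l$ is at least $\frac34I$.

We use Lindeberg's method and replace the $\zeta_{il}$, one at a time, by standard Gaussian variables. Let $\varphi$ be the density of $\mathcal N(0,\frac34I_m)$. Its derivative of order $2J$ in a direction $b$ has $L^1$ norm at most $C|b|^{2J}$, whatever $m$ is. Expand $\varphi(\cdot-\zeta b)$ to order $2J-1$ in $\zeta$. The moments agree up to that order, so the $i$th replacement costs at most $C|b_i|^{2J}$ in total variation.

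With $\mu=\sum_i\delta_{X_i}$, we have $(M^2)_{ii}\le M_{ii}=\tau_\mu(X_i)$. By Lemma 3, the total cost is at most
$$C(\sigma\rho)^{2J}\sum_i\tau_\mu(X_i)^J\le C\sigma\rho.$$

After the replacements, column $l$ has law $\mathcal N(TMAg_l,I)$. Since $\|(I-M)\mathbf F\|\le1/2$, (2) gives $|(I-M)Ag_l|\le C$. Therefore
$$|TMAg_l-Bg_l|\le\|T\|\,|(I-M)Ag_l|+|TAg_l-Bg_l|\le C\rho.$$

It follows that, given $\mathcal F$, the law of $V$ is within (13) plus $C\sigma\rho$ of the *ideal law*, under which the rows $V_j\sim\mathcal N(|a_j|g(X_j^*),I_q)$ are independent. This bound is trivial when $\sigma\rho>1/2$.

We now average over $\mathcal F$ and use (11) and (12). Running the last step of the algorithm with an ideal $V$ changes the law of the output by at most $C\varepsilon+C\lambda/\sigma\le C\varepsilon$ in total variation.

**Step 5: the selection.** With an ideal $V$, the candidate $Y_j^+$ is selected with probability $\Phi(\langle a_j,h(X_j^*)\rangle)$, where $\Phi$ is the standard Gaussian distribution function. Given the primed subsample, the output pairs are then i.i.d.

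Fix $X_j^*=x$, and write $\theta=\hat g(x)$ and $h=h(x)$. By symmetry between the two candidates, $Y_j^*$ has density
$$p^*(y)=p_\theta(y)\int2\Phi\Big(\sqrt{\pi/2}\,\langle h,\ell_\theta(y)-\ell_\theta(y')\rangle\Big)p_\theta(y')\,d\nu(y').$$
We have $|2\Phi(\sqrt{\pi/2}\,v)-1-v|\le Cv^2$ for all real $v$, and $E_\theta\ell_\theta=0$. Hence
$$p^*=p_\theta\Big(1+\langle h,\ell_\theta\rangle+O\big(|h|^2(1+|\ell_\theta|^2)\big)\Big).$$
Next, $|\sqrt{1+v}-1-v/2|\le v^2/2$ for $v\ge-1$, and $h$ is bounded. So
$$\big|\sqrt{p^*}-(1+\tfrac12\langle h,\ell_\theta\rangle)\sqrt{p_\theta}\big|\le C|h|^2(1+|\ell_\theta|^4)\sqrt{p_\theta}.$$
By (C), this gives $H^2(p^*,p_{g(x)})\le C|h(x)|^4$.

Given the primed subsample, the ideal output is therefore within $C(m\int|h|^4dQ)^{1/2}$ of $Q_g^m$. By (12), its unconditional distance to $Q_g^m$ is at most $C\varepsilon+C\lambda\sqrt\eta\le C\varepsilon$. Together with Step 4, this proves the proposition. ∎

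## D PROOF OF PROPOSITION 4

Let $Y\in\{\pm1\}$ have mean $\theta/2$, with $\Theta=[-1,1]$ and $S=2Y$. Fix $0<\kappa<(d-2\beta)/(2\beta(d+\beta))$, take $n$ large, and put
$$t=n^{-1/(2\beta)},\qquad v=n^{-\kappa},\qquad r=t/v,\qquad m=\lceil nv^{\beta-1}\rceil.$$
Then $r\to0$. Choose $R\asymp r^{-d}$ points $x_1,\dots,x_R\in[0,1/2]^d$ at mutual distances at least $2r$. Let $Q_n$ be uniform on these points. Let $P_n$ be uniform on the points $x_l+(it,0,\dots,0)$, for $l\le R$ and $1\le i\le k+1$. We call $l$ the cluster of such a point.

The finite difference of order $k+1$ and step $t$ of a function $f$ is at most $Ct^\beta\|f\|_\beta$ in absolute value. Hence $\|f\|_{Q_n}\le C\|f\|_{P_n}+Ct^\beta\|f\|_\beta$, which gives $N\ge cn$.

Take a smooth $\chi$, supported inside the unit ball, that equals one minus the first coordinate near 0. For signs $\xi_1,\dots,\xi_R$, put
$$g_\xi(x)=2b\sum_l\xi_l\,\chi\big((x-x_l)/r\big),\qquad b=cr^\beta.$$
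For small $c$, $g_\xi\in\mathcal G$. The response has mean $b\xi_l$ at $x_l$, and mean $b(1-iv)\xi_l$ at the $i$th source point of cluster $l$.

For a sample of size $m$, let $y_l$ be the response of the first pair with covariate $x_l$, and let $y_l=0$ if there is no such pair. Consider the event
$$E_\xi=\Big\{\sum_l\xi_ly_l\ge mb(1-v/2)\Big\},$$
and put
$$\epsilon_n=\frac{4n^2}{Rmv}+\frac{16}{mb^2v^2}\le C\big(n^{1-d/(2\beta)}v^{-d-\beta}+v^{\beta-1}\big)\longrightarrow0.$$

*Balanced sample.* Let $m-M_1$ be the number of distinct covariates, so that $EM_1\le n^2/R$. Given the covariates, $\sum_l\xi_ly_l$ has mean $b(m-M_1)$ and variance at most $m$. Apply Markov's inequality to the event $M_1>mv/4$, and Chebyshev's inequality on its complement. This shows that $E_\xi$ has probability at least $1-\epsilon_n$, for every $\xi$.

*Synthetic sample.* Fix any algorithm, and draw the signs independently and uniformly. Given the source sample and the output, the signs remain independent.

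Suppose cluster $l$ contains $n_l$ source observations, with means $b_i\xi_l$. The posterior mean of $\xi_l$ is $\tanh(\sum_iY_i\operatorname{artanh}b_i)$. Since $\tanh$ is subadditive on $[0,\infty)$, its absolute value is at most $\sum_ib_i\le n_lb(1-v)$.

Let $M_2$ be the number of source observations that share their cluster with another one, so that $EM_2\le n^2/R$. At most $m$ of the $y_l$ are nonzero. Hence $\sum_l\xi_ly_l$ has conditional mean at most $mb(1-v)+bM_2$ and conditional variance at most $m$. The same two inequalities show that $E_\xi$ has probability at most $\epsilon_n$, on average over $\xi$.

For some $\xi$, the two probabilities of $E_\xi$ therefore differ by at least $1-2\epsilon_n$. Thus $\delta(n,m)\to1$, with $m=\lceil n^{1-\kappa(\beta-1)}\rceil$. ∎
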